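# BAYESIAN STOPPING RULES FOR MULTISTART: THE OPTIMAL HORIZON TO WITHIN ONE LOCAL SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Bayesian model of Multistart due to Boender and Rinnooy Kan, optimal stopping rules for three loss functions are computed by backward recursion from an upper bound on the sample size. For the remaining loss function, which counts the undiscovered minima, there is no such bound. We prove the following under their uniform prior, for all four loss functions, wherever the posterior loss is finite. For each number of observed minima, the optimal rule never continues more than one search beyond the last sample size at which the one-step rule continues. The margin of one search cannot be removed. For the loss function without a horizon, this gives the optimal decision in closed form at all but one sample size for each number of observed minima. For that loss function the margin of one search also holds, once some minimum has been found twice, under every nonincreasing log-concave prior on the number of minima.

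## 1. Introduction.

Multistart applies a local search to each of a sequence of random starting points. Because the number of local minima is unknown, the user has to decide from the outcomes when further searches are no longer worth their cost.

Building on [Zieliński 1981; Boender & Zieliński 1985], this decision was formulated in [Boender & Rinnooy Kan 1985] as a Bayesian stopping problem with four alternative loss functions. The main stopping result there, Theorem 2, gives for three of them a horizon beyond which it is optimal to stop. These horizons are proportional to the penalty for premature termination and ignore the number of minima found. For the loss function that counts the undiscovered minima no horizon exists. The authors conclude that the optimal rule cannot be determined in that case, and use the one-step rule instead.

Other work on Multistart has developed look-ahead rules in a model for the function values [Betrò & Schoen 1987] and criteria based on coverage [Lagaris & Tsoulos 2008]. The same problem arises in the search for new species. There the one-step rule is optimal if the cell probabilities are known [Rasmussen & Starr 1979], because the chance of a discovery can only fall. In the Bayesian model a discovery may raise the chance of the next one, and that argument fails. Recent Bayesian rules for species sampling control the largest unseen probability rather than an expected loss [Colombi et al. 2026]. We know of no result that locates the optimal rules of Boender and Rinnooy Kan more precisely than their Theorem 2.

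In Section 2 we prove, for a class of priors containing the uniform one, that no stopping rule finds new minima at a higher average rate than the discovery probability that applies with one fruitless search less. In Section 3 we deduce horizons that depend on the number of observed minima and are correct to within one search. They hold for all four loss functions under the uniform prior, and for the loss that counts undiscovered minima under the whole class. Section 4 compares the old and new horizons numerically, and Section 5 lists what remains open. The proofs are in the appendices.

## 2. Statistical analysis of the rate of discovery.

Let the number of local minima $K$ have prior weights $\pi_k$, not necessarily summable. We assume that $\pi_k>0$ exactly for $1\le k\le k_{\max}$, where $k_{\max}\le\infty$. Given $K=k$, the relative volumes of the regions of attraction are always taken to be uniformly distributed on the unit simplex.

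Let $W_n$ be the number of different minima found in $n$ searches. Given the outcomes, with $W_n=w$, we have (cf. [Boender 1984; Gnedin 2010])

$$P(K=k\mid n,w)\ \propto\ \pi_k\,\frac{k!\,(k-1)!}{(k-w)!\,(n+k-1)!}\qquad(k\ge w).\tag{1}$$

A pair $(n,w)$ with $1\le w\le\min(n,k_{\max})$ is called *proper* if these weights are summable. Given also $K=k$, the next search finds a new minimum with probability $(k-w)/(k+n)$. Thus $(n,W_n)$ is a Markov chain, which moves from $(n,w)$ to $(n+1,w+1)$ with probability

$$p(n,w)=E\Big(\frac{K-w}{K+n}\,\Big|\,n,w\Big)\tag{2}$$

and to $(n+1,w)$ otherwise. For the *uniform prior* $\pi_k=1$ the proper pairs are those with $n\ge w+2$, and [Boender & Rinnooy Kan 1985, (15)]

$$p(n,w)=\frac{w(w+1)}{n(n-1)}.\tag{3}$$

For $n>w$, the weights (1) at $(n-1,w)$ are those at $(n,w)$ multiplied by $k+n-1$. Hence $(n-1,w)$ is proper if and only if $K$ has a finite posterior mean at $(n,w)$. In that case

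$$p(n-1,w)=\frac MS,\qquad\text{where } M=E(K-w\mid n,w),\quad s=n+w-1,\quad S=M+s.\tag{4}$$

Jensen's inequality in (2) gives $p(n,w)\le M/(S+1)$. So $(n+w)p(n,w)/(1-p(n,w))$ is nonincreasing in $n$, and $p(n,w)$ decreases to $0$.

For $k\le k_{\max}$ define $\beta_k\ge0$ by $\beta_k(\beta_k+1)=k(k+1)\pi_{k+1}/\pi_k$. We call the prior *regular* if

$$\beta_{k+1}\le\beta_k+1\qquad(k<k_{\max}).\tag{5}$$

Every nonincreasing log-concave prior is regular. Indeed, then $\beta_k\le k$, so that

$$(\beta_k+1)(\beta_k+2)\ \ge\ \beta_k(\beta_k+1)\frac{k+2}{k}\ \ge\ \beta_{k+1}(\beta_{k+1}+1).$$

This covers the uniform prior, its truncations and the geometric priors. The heavy-tailed priors of [Gnedin 2010, Section 6] are regular too, since for them $(\beta_k+\frac12)^2=(k-\frac\gamma2)^2+\frac14(1-\gamma^2)$ with $0<\gamma<1$.

Finally, put

$$\varphi_s(y)=\max(y-1,0)\,\frac{y-1+2/s}{y+1}\qquad(y\ge0).\tag{6}$$

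We identify a stopping rule with the number $\tau$ of further searches that it performs.

**Theorem 1.** *Let the prior be regular and let $(n-1,w)$ be proper. Every stopping rule started in $(n,w)$ with $E\tau<\infty$ satisfies*

$$E(W_{n+\tau}-w)\le p(n-1,w)\,E\tau\tag{7}$$

*and, more generally, for every $c>0$,*

$$c\,E(W_{n+\tau}-w)-E\tau\le S\,\varphi_s\big(c\,p(n-1,w)\big).\tag{8}$$

*Over the class of regular priors, the right-hand side of (7) cannot be multiplied by a constant smaller than $1$. Moreover, (7) fails for some priors if the constant $1$ in (5) is replaced by any larger one.*

The proof is in Appendix A. The best attainable rate of discovery is an undiscounted index in the sense of [Gittins 1979]. Theorem 1 places it between $p(n,w)$ and $p(n-1,w)$.

## 3. Stopping rules.

Let $\Omega$ be the total relative volume of the observed regions of attraction, and let $c>0$. The loss functions of [Boender & Rinnooy Kan 1985] are

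$$L_1=n+c\,1_{\{K>W_n\}},\qquad L_2=n+c(K-W_n),$$

$$L_3=n+c\,\frac{K-W_n}{K},\qquad L_4=n+c(1-\Omega).$$

We work in two settings:

- **(A)** $j=2$, the prior is regular and $(n-1,w)$ is proper. For the uniform prior this means $n\ge w+3$.
- **(B)** $j\in\{1,3,4\}$, the prior is uniform and $n\ge w+2$.

Under the uniform prior these are all the proper pairs with finite posterior loss.

Write the posterior loss as $n+cR_j(n,w)$. For the uniform prior, formulas (21), (23), (25) and (27) of that paper give

$$R_1=1-\prod_{i=1}^w\frac{n-1-i}{n-1+i},\quad R_2=\frac{w(w+1)}{n-w-2},\quad R_3=\frac w{n-1},\quad R_4=p(n,w).$$

Let $g_j(n,w)$ be the expected decrease of $R_j$ in one search. Then $g_2=p$ for every prior. In setting (B), substitution gives $g_j=p\,r_j$ with

$$r_1=\prod_{i=1}^{w+1}\frac{n-i}{n+i},\qquad r_3=\frac1{w+1}-\frac1n,\qquad r_4=\frac{2(n-w-1)}{n(n+1)}.\tag{9}$$

In setting (B) we also use (3) and (9) at $n=w+1$, where they give $g_j=0$. The *one-step rule* continues if and only if $cg_j(n,w)>1$.

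Rules with $E\tau=\infty$ have infinite expected loss. Compared with stopping at once, any other rule saves

$$E\sum_{i=0}^{\tau-1}\big(c\,g_j(n+i,W_{n+i})-1\big).\tag{10}$$

Let $V_j(n,w)\ge0$ be the supremum of (10). For integrable losses that are bounded below and tend to infinity, it is optimal to stop as soon as no saving is possible [Chow et al. 1971, Chapter 4]. We call this rule, which stops as soon as $V_j=0$, *the optimal rule*. It continues wherever the one-step rule does. The difficulty is to show that it stops.

The horizons of [Boender & Rinnooy Kan 1985, Theorem 2] are

$$n_1^*=c+1-\sqrt{4c+1},\qquad n_3^*=c/4,\qquad n_4^*=c/3.\tag{11}$$

They are obtained by requiring that the one-step rule stop for every number of minima that may yet be observed. Our main theorem says that only the present number has to be inspected.

**Theorem 2.** *In settings (A) and (B), the optimal rule stops in $(n,w)$ if*

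$$c\,g_j(n',w)\le1\qquad\text{for all integers } n'\ge n-1.\tag{12}$$

*Under the uniform prior, for each $j$ and each $w$, this statement becomes false if $n-1$ is replaced by $n$.*

The theorem and its corollaries are proved in Appendix B.

**Corollary 2.1.** *In setting (A), let $b_2(w)$ be the least $n$ for which $(n,w)$ is proper and $cp(n,w)\le1$. The optimal rule continues if $n<b_2(w)$ and stops if $n>b_2(w)$. In particular, under the uniform prior it*

$$\text{continues if } n(n-1)<cw(w+1),\qquad\text{stops if }(n-1)(n-2)\ge cw(w+1).$$

So only one sample size is undecided for each $w$. The next corollary bounds what is at stake there, and settles the decision for certain values of $c$.

**Corollary 2.2.** *Consider $L_2$ under the uniform prior, with $n\ge w+3$.*

*(i) If $c>4$, the expected loss of the one-step rule exceeds that of the optimal rule by at most $4/(\sqrt c-2)$.*

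*(ii) If $c=4h^2$ for a positive integer $h$, and $w>(h-1)/2$, the optimal rule stops if and only if $n\ge 2hw+h+1$. For $c=100$ this holds for all $w\ge1$.*

**Corollary 2.3.** *In setting (B), fix $w$. If the one-step rule stops in $(n,w)$ for all $n$, so does the optimal rule. Otherwise let $b_j(w)-1$ be the largest $n$ with $cg_j(n,w)>1$. The optimal rule continues at $n=b_j(w)-1$ and stops for all $n>b_j(w)$.*

**Corollary 2.4.** *In setting (B), the optimal rule stops if*

$$\begin{aligned}
n&\ge\min\{c/e,\ 1+\sqrt{cw(w+1)}\}&&(j=1),\\
n&\ge\min\{c/4,\ 1+\sqrt{cw}\}&&(j=3),\\
n&\ge\min\{8c/27,\ 1+(2cw(w+1))^{1/3}\}&&(j=4).
\end{aligned}$$

*For horizons that do not depend on $w$, the constants $1/e$, $1/4$ and $8/27$ are best possible as $c\to\infty$.*

The bound $c/4$ is already in (11). For fixed $w$, the horizon drops from order $c$ to order $c^{1/2}$ or $c^{1/3}$.

## 4. Numerical results.

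Table 1 uses the uniform prior and the penalties of the experiments in [Boender & Rinnooy Kan 1985]. Each entry is the least sample size from which on the optimal rule stops when $w$ minima have been observed. The entries follow from (9) and Corollaries 2.2 and 2.3, without backward recursion.

Table 1.

| | $L_1$, $c=1000$ | $L_2$, $c=100$ | $L_3$, $c=1000$ | $L_4$, $c=1000$ |
|---|---|---|---|---|
| $w=2$ | 72 or 73 | 26 | 44 or 45 | 22 or 23 |
| $w=3$ | 100 or 101 | 36 | 54 or 55 | 28 or 29 |
| $w=5$ | 152 or 153 | 56 | 69 or 70 | 37 or 38 |
| $w=10$ | 258 or 259 | 106 | 95 or 96 | 57 or 58 |
| horizon (11) | 937.7 | none | 250 | 333.3 |

For the second loss function of those experiments, the optimal rule is exactly to stop as soon as $n\ge10w+6$.

## 5. Concluding remarks.

Three questions remain open.

First, the decision at $n=b_j(w)$ is in general not determined by our results. Corollary 2.2 shows that for $L_2$, the uniform prior and large $c$, it is worth only a small fraction of one search.

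Secondly, for $j=1,3,4$ the gain $g_j(n,w)$ rises with $n$ before it falls. The one-step rule therefore also stops when there have been very few repetitions. Theorem 2 locates the last sample size at which the optimal rule continues, but not the first.

Thirdly, other priors on $K$ have been treated for $L_2$ only, and other distributions of the volumes not at all.

## APPENDIX A

**Proof of Theorem 1.**

If $M=0$, no further minimum can be found and there is nothing to prove. Otherwise (7) is the case $c=1/p(n-1,w)$ of (8).

Denote the right-hand side of (8) by $F(n,w)\ge0$, and put $p=p(n,w)$. Following the usual verification method of optimal stopping, we show that

$$cp-1+(1-p)F(n+1,w)+pF(n+1,w+1)\le F(n,w).\tag{13}$$

The hypothesis of the theorem is inherited by all reachable pairs. So summing (13) along the chain gives (8) for bounded $\tau$, and monotone convergence gives it in general. Inequality (13) is trivial if $M=0$, so let $M>0$. Note that $s\ge2$.

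*Step 1. Reduction to a convex function of $p$.* Write $\varphi=\varphi_s$ and $\kappa=2-2/s$. For $y\ge1$,

$$\varphi(y)=y-1-\kappa\frac{y-1}{y+1},\qquad \varphi'(y)=1-\frac{2\kappa}{(y+1)^2}\ge1-\frac1y.\tag{14}$$

Hence $\varphi$ is nondecreasing and convex on $[0,\infty)$, and $\varphi(\theta y)\le\theta\varphi(y)$ for $0\le\theta\le1$. Also $\varphi_{s+2}\le\varphi_{s+1}\le\varphi$.

Let $S_0$ and $S_1$ be the values of $S$ at $(n+1,w)$ and $(n+1,w+1)$. Both are posterior means of $K+n$, so Bayes' theorem gives

$$(1-p)S_0=s+1,\qquad pS_1=M.\tag{15}$$

By (4), $p(n,w+1)=1-(s+2)/S_1=1-(s+2)p/M$. The left-hand side of (13) is therefore at most $\Lambda(p)$, where

$$\Lambda(x)=cx-1+(s+1)\varphi(cx)+M\varphi\Big(c-\frac{c(s+2)x}{M}\Big),\qquad 0\le x\le\frac M{s+2}.$$

Since $\Lambda$ is convex, it suffices to find $p^-\le p\le p^+$ in this interval with $\Lambda(p^\pm)\le S\varphi(cM/S)$.

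*Step 2. The upper end point.* With $J=K-w$ we have $p=E\big(J/(J+s+1)\big)$. We know that $p\le M/(S+1)$. Also $p\le M/(s+2)$, because $J$ is a nonnegative integer. So we may take $p^+=M/(T+1)$ with $T=\max(S,s+1)$.

Put $z=cp^+$. The last argument of $\varphi$ in $\Lambda(p^+)$ equals $z(T-s-1)/M$, and $0\le T-s-1\le M$. Hence

$$\Lambda(p^+)\le z-1+T\varphi(z).$$

If $z\le1$, this is nonpositive. If $z>1$, convexity and (14) give

$$S\varphi(cM/S)\ge T\varphi(cM/T)=T\varphi(z+z/T)\ge T\varphi(z)+z\varphi'(z)\ge T\varphi(z)+z-1.$$

*Step 3. A lower bound for $p$.* Let $a$ be the root in $(0,(s-1)/2)$ of $a(a+1)=M(s-2a-1)$. Put $U=a+1$ and $N=s-a$. Then $N>U>1$, $N+U=s+1$, and

$$M=\frac{U(U-1)}{N-U},\qquad S=\frac{N(N-1)}{N-U}.\tag{16}$$

With $(x)_i$ the rising factorial, consider the generalized Waring distribution

$$\mu_i\ \propto\ \frac{(a)_i(a+1)_i}{i!\,(s+1)_i}\qquad(i\ge0).\tag{17}$$

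Gauss's formula states that, for $x,y>0$ and $t>x+y$,

$$\sum_{i\ge0}\frac{(x)_i(y)_i}{i!\,(t)_i}=\frac{\Gamma(t)\Gamma(t-x-y)}{\Gamma(t-x)\Gamma(t-y)}.$$

After a shift of the index it yields

$$\sum_i i\mu_i=\frac{a(a+1)}{s-2a-1}=M,\qquad \sum_i\frac{i\,\mu_i}{i+s+1}=\frac{U(U-1)}{N(N+1)}=:p^-.$$

We prove $p\ge p^-$ by the sign change argument of [Karlin & Novikoff 1963]; see also [Whitt 1985]. Let $\lambda_i=P(J=i\mid n,w)$. By (1), for $w+i\le k_{\max}$,

$$\frac{\lambda_{i+1}}{\mu_{i+1}}=\frac{\lambda_i}{\mu_i}\cdot\frac{\beta_{w+i}(\beta_{w+i}+1)}{(a+i)(a+i+1)}.$$

The last factor is at least $1$ exactly when $\beta_{w+i}-i\ge a$, and $\beta_{w+i}-i$ is nonincreasing by (5). So $\lambda_i/\mu_i$ is unimodal, and $I=\{i:\lambda_i>\mu_i\}$ is an interval of integers.

If $I$ is empty, then $\lambda=\mu$ and $p=p^-$. Otherwise let $i_1=\min I$. If $I$ were unbounded, then $\sum_i(i-i_1+\frac12)(\lambda_i-\mu_i)>0$, which is impossible because $\lambda$ and $\mu$ have equal mass and equal mean. So $i_2=\max I$ exists.

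Let $\ell$ be the affine function that agrees with the concave function $\psi(x)=x/(x+s+1)$ at $i_1-\frac12$ and $i_2+\frac12$. Then $\psi-\ell$ is nonnegative on $I$ and nonpositive at the other nonnegative integers. Hence

$$p-p^-=\sum_i\big(\psi(i)-\ell(i)\big)(\lambda_i-\mu_i)\ge0.$$

*Step 4. The lower end point.* Now put $z=cp^-$ and $y_t=z(t+1)/(t-1)$. By (16), $cM/S=y_N$, and the last argument of $\varphi$ in $\Lambda(p^-)$ is $y_U$. We have to show, for all $z>0$, that

$$\Delta:=S\varphi(y_N)-M\varphi(y_U)-(z-1)\ \ge\ (s+1)\varphi(z).\tag{18}$$

As long as $y_N\le1$, the right-hand side vanishes and $\Delta$ decreases with $z$. We may therefore assume $y_N\ge1$. Then (14) applies to $y_N$ and to $y_U>y_N$.

Put $\zeta=(1-z)/(1+z)\in(-1,1)$. From (16), $Sy_N-My_U=(s+2)z$. Consequently

$$\Delta=(s+1)z-(s-1)-\kappa\Theta,\qquad \Theta=S\,\frac{y_N-1}{y_N+1}-M\,\frac{y_U-1}{y_U+1}.$$

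By (16), $\Theta$ is the divided difference, between $t=U$ and $t=N$, of

$$t(t-1)\frac{y_t-1}{y_t+1}=t(t-1)\frac{1-\zeta t}{t-\zeta}=-\zeta t(t-1)+(1-\zeta^2)\Big(t+\zeta-1-\frac{\zeta(1-\zeta)}{t-\zeta}\Big).$$

Thus

$$\Theta=-s\zeta+(1-\zeta^2)\Big(1+\frac{\zeta(1-\zeta)}{(N-\zeta)(U-\zeta)}\Big).\tag{19}$$

Suppose that $z>1$. Then $\zeta<0$, $\varphi(z)=z-1+\kappa\zeta$, and $\Theta\le1-s\zeta$. Therefore

$$\Delta-(s+1)\varphi(z)=2-\kappa\big(\Theta+(s+1)\zeta\big)\ge2-\kappa(1+\zeta)>0.$$

Suppose that $z\le1$. Then $\zeta\ge0$ and $\varphi(z)=0$. We have

$$(N-\zeta)(U-\zeta)=(s-\zeta)(1-\zeta)+(N-1)(U-1)\ge(s-\zeta)(1-\zeta),$$

so (19) gives $\Theta\le s(1-s\zeta)/(s-\zeta)$. Since $(s+1)z-(s-1)=2(1-s\zeta)/(1+\zeta)$, we obtain

$$\Delta\ge2(1-s\zeta)\Big(\frac1{1+\zeta}-\frac{s-1}{s-\zeta}\Big)=\frac{2(1-s\zeta)^2}{(1+\zeta)(s-\zeta)}\ge0.$$

This proves (18), and with it (13), (8) and (7).

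*Step 5. Sharpness.* For $\delta\ge0$ and $\varepsilon>0$, take the prior with $\beta_1=\varepsilon$ and $\beta_k=k-1+\delta$ for $k\ge2$. It satisfies $\beta_{k+1}\le\beta_k+1+\delta$. Start in $(n,1)$ with $n>1+2\delta$.

At $(n+1,2)$ the posterior of $K-2$ does not depend on $\varepsilon$. It is (17) with $a=1+\delta$ and $s=n+2$, and has the finite mean

$$M_1=\frac{(1+\delta)(2+\delta)}{n-1-2\delta}.$$

In particular $(n-1,1)$ is proper. As $\varepsilon\to0$ we have $M\to0$ and $p\to0$. By (4) and (15),

$$p(n-1,1)/p=S_1/S\to(M_1+n+2)/n.$$

Consider the rule that searches once, and $L$ more times if that search finds a new minimum. It has $E\tau=1+pL$. Its expected number of discoveries is $p(1+m_L)$, where $m_L$ does not depend on $\varepsilon$ and tends to $M_1$ as $L\to\infty$. Let first $\varepsilon\to0$ and then $L\to\infty$. The ratio of the left-hand side of (7) to the right-hand side tends to $n(1+M_1)/(M_1+n+2)$. This equals $1$ if $\delta=0$ and exceeds $1$ if $\delta>0$. ∎

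## APPENDIX B

**Proof of Theorem 2.**

In setting (A), (12) and (7) show at once that (10) is nonpositive.

In setting (B), put $p_0=p(n-1,w)$ and $\bar g=\max_{n'\ge n-1}g_j(n',w)$. We shall find $A\ge0$, with $A=0$ if $n=w+2$, such that

$$g_j(n',w')\le\bar g+A\big(p(n',w')-p_0\big)\tag{20}$$

at $(n,w)$ and at all pairs reachable from it. Sum (20) along the chain up to $\tau$. The expected sum of the terms $p(n',w')$ is the expected number of discoveries, so (7) shows that (10) is at most $(c\bar g-1)E\tau\le0$.

Throughout, $u=w+1\ge2$.

*The cases $j=1$ and $j=3$.* Use (3) and (9) with a real variable $t\ge u$ in place of $n$. Define $G_w$ on $(0,1]$ by $G_w(p(t,w))=g_j(t,w)$. We need three facts.

(a) *There is a $t_w>u$ such that $g_j(t,w)$ increases for $t\le t_w$ and decreases for $t\ge t_w$. For $t\ge t_w$, the tangent to $G_w$ at $p(t,w)$ has nonnegative slope and lies above $G_w$ on $(0,1]$.*

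Differentiation gives $G_w'(p(t,w))=r_j(t,w)(1-\eta_j(t))$, where

$$\eta_1(t)=\sum_{i=1}^u\frac t{2t-1}\cdot\frac{t-1}{t-i}\cdot\frac{2i}{t+i},\qquad \eta_3(t)=\frac u{2t-1}\cdot\frac{t-1}{t-u}.$$

All factors are positive and nonincreasing, and $\eta_j$ decreases strictly from $\infty$ to $0$. Define $t_w$ by $\eta_j(t_w)=1$. For $t\ge t_w$, both $r_j$ and $1-\eta_j$ are nonnegative and increasing, while $p$ is decreasing. So $G_w$ is increasing and concave up to $p(t_w,w)$, and decreasing afterwards. This proves (a).

(b) $G_{w+1}\le G_w$.

Let $p(t',w+1)=p(t,w)$, that is, $t'(t'-1)=\frac{u+1}{u-1}t(t-1)$ with $t'\ge u+1$. We must show that $r_j(t',w+1)\le r_j(t,w)$.

Since $t'>t$, we have $(t'/t)^2\le(u+1)/(u-1)$, and hence $t'/t\le u/(u-1)$. Put $T=t+2t/u-1$. From $t\ge u$ and $(t-u)(u-2)\ge0$ we get

$$\frac Tt\ge\frac{u+1}u,\qquad\frac{T-1}{t-1}\ge\frac u{u-1}.$$

Multiplying these shows that $t'\le T$. For $j=3$ the claim now follows from

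$$\frac1t-\frac1{t'}\le\frac{T-t}{tT}\le\frac{2t-u}{(u+1)t^2}\le\frac1{u(u+1)}.$$

For $j=1$, write $r_1(t,w)=\prod_{i=1}^u\chi(i/t)$ with the decreasing function $\chi(x)=(1-x)/(1+x)$. For $1\le i\le u-1$ we have $(i+1)/t'\ge i/t$. The two remaining factors of $r_1(t',w+1)$ satisfy

$$\chi\Big(\frac1{t'}\Big)\chi\Big(\frac{u+1}{t'}\Big)=\chi\Big(\frac{u+2}{t'+(u+1)/t'}\Big)\le\chi\Big(\frac{u+2}{T+1}\Big)=\chi\Big(\frac ut\Big).$$

(c) *The maximum of $g_j(\cdot,w)$ over the integers is nonincreasing in $w$.*

Let $m+1$ be the least integer maximizing $g_j(\cdot,w+1)$. Then $m\ge u+1$. Put

$$X=\frac{g_j(m,w+1)}{g_j(m+1,w+1)}<1,\qquad Y=\frac{g_j(m,w)}{g_j(m+1,w+1)}.$$

It suffices to show that $Y\ge1$. For $j=3$,

$$X=\Big(1-\frac1{m-u}\Big)Q,\qquad Y=\Big(1-\frac1u\Big)Q,\qquad Q=\frac{(m+1)^2}{m(m-1)}\ge\frac{m+2}{m-1}.$$

If also $Y<1$, then $3(m-u)<m+2$ and $3u<m+2$. Their sum gives $m<4$, whereas the second gives $m>4$. So $Y\ge1$.

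For $j=1$,

$$X=\frac{(m-u-1)(m+u+2)}{m(m-1)},\qquad Y=\frac{u-1}{u+1}\cdot\frac{(m+u+1)(m+u+2)}{m(m-1)}.$$

Here $X<1$ means $m\le m_0:=u(u+3)/2$. The expression for $Y$ decreases in $m$. At $m_0$ it equals $(m_0-2)(m_0+u+1)/(m_0(m_0-1))$, which is at least $1$ because $um_0\ge2u+2$. This proves (c).

If $n-1\ge t_w$, then $n\ge w+3$ and $\bar g=G_w(p_0)$. By (a) and (b), (20) holds with $A=G_w'(p_0)$. If $n-1<t_w$, then by (a) $\bar g$ is the maximum of $g_j(\cdot,w)$ over all integers. By (c), (20) holds with $A=0$.

*The case $j=4$.* Put $v=n-u$, and let $u'$ and $v'$ be the corresponding quantities at a reachable pair $(n',w')$. Then $u'\ge u$ and $v'\ge v$.

Suppose that $v>u$. The function $x\mapsto x/((u+x)(u+x+1))$ is nonincreasing on the integers $x\ge u$. Hence $r_4(n',w')\le r_4(n-1,w)$, and (20) holds with $A=r_4(n-1,w)$.

Suppose that $v\le u$. Write $g_4(n,w)=B(u,v)$. At any pair,

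$$\frac{B(u+1,v)}{B(u,v)}=\frac{(u+1)n(n-1)}{(u-1)(n+1)(n+2)}.$$

This is at most $1$ exactly when $u(2n+1)\ge n^2+n+1$, that is, when $u>v$. So if $v'<u$, then $B(u',v')\le B(u,v')\le\bar g$. If $v'\ge u$, then

$$B(u',v')\le B(v'+1,v')=\frac{v'}{2(2v'+1)^2}\le B(u,u-1)=g_4(2u-1,w)\le\bar g,$$

because $2u-1\ge n-1$. Thus (20) holds with $A=0$.

*Sharpness.* Fix $j$ and $w$, and take the uniform prior. As $n\to\infty$, the ratio $g_j(n+1,w+1)/g_j(n,w)$ tends to $(w+1)/w$ if $j=3$ and to $(w+2)/w$ otherwise. Choose $n$ so large that this ratio exceeds $1$ and $g_j(\cdot,w)$ decreases from $n$ on. Put $c=1/g_j(n,w)$. Then $cg_j(n',w)\le1$ for all $n'\ge n$. Yet (10) is positive for the rule that searches once, and once more after a discovery. ∎

**Proof of the Corollaries.**

Corollaries 2.1 and 2.3 follow from Theorem 2, since $cg_j>1$ implies $V_j>0$ and $p(n,w)$ is nonincreasing in $n$.

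For Corollary 2.2, put $d=n-w-2\ge1$. To prove (i), note that the one-step rule stops no later than the optimal rule. Its excess loss is therefore the expected value of $V_2$ at the pair where it stops. At such a pair $cp(n-1,w)\le n/(n-2)$ and $S=(n-1)(n-2)/d$, so (8) gives

$$V_2(n,w)\le\frac{n-2}{d}\Big(\frac2{n-2}+\frac2s\Big)\le\frac4d.$$

Moreover $1\ge cp(n,w)\ge cw^2/(n-1)^2$. Hence $d\ge w(\sqrt c-1)-1\ge\sqrt c-2$.

To prove (ii), put $m=2h-1$, $i=d-mw$ and

$$H(n,w)=d+m^2R_2(n,w)-m(2w+1)=-\frac{i(m-i)}d.$$

The expected change of $H$ in one search is $(1-p)-m^2p-2mp=1-cp$. So the saving (10) of a bounded rule equals the expected decrease of $H$. Since $i$ is an integer, $H\ge-h(h-1)/d$, with equality at $n=2hw+h+1$. As $d$ never decreases, $H$ cannot afterwards fall below its value at that pair. Hence $V_2=0$ there, and by Corollary 2.1 also for larger $n$.

For $n\le2hw+h$ we have $n(n-1)\le cw(w+1)+h(h-1-2w)$. So the optimal rule continues there if $w>(h-1)/2$.

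For $c=100$, only the pairs $(25,2)$ and $(15,1)$ are left undecided by Corollary 2.1. At the first, $cp(25,2)=1<cp(26,3)$, so $V_2>0$. At the second, search once, and nine more times after a discovery. Since $p$ increases with $w$, this saves at least

$$-\frac1{21}+\frac1{105}\sum_{n=16}^{24}\Big(\frac{600}{n(n-1)}-1\Big)=\frac1{105}.$$

In Corollary 2.4, the bounds involving $w$ follow from Theorem 2 and

$$g_1\le\frac{w(w+1)}{n^2},\qquad g_3\le\frac w{n^2},\qquad g_4\le\frac{2w(w+1)}{n^3}.$$

For the other bounds, note that $r_1\le\exp(-u(u+1)/n)\le n/(e\,u(u+1))$. Therefore

$$g_1\le\frac{u-1}{e(u+1)(n-1)}\le\frac1{en},\qquad g_3=\frac{w(n-1-w)}{n^2(n-1)}\le\frac1{4n},\qquad g_4\le\frac{2u^2(n-u)}{n^4}\le\frac8{27n}.$$

So from the stated sample sizes on, no term of (10) is positive.

Finally, let $n\to\infty$ with $w\sim\sqrt n$, $w\sim n/2$ and $w\sim2n/3$ for $j=1,3,4$ respectively. Then $ng_j$ tends to $1/e$, $1/4$ and $8/27$. With any smaller constant and large $c$, even the one-step rule would therefore continue at some pair beyond the horizon. ∎
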